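# On the Number of Knot Directions Required for Universal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a ReLU network with one hidden layer is a continuous linear spline whose knots are hyperplanes. We ask how many directions the knots must take, their number and positions being free, before the splines on them can approximate every continuous function on $[0,1]^n$. For continuous splines of degree $d$, the answer is exactly $\sum_{j=1}^n\lceil j/d\rceil$, and the optimal set of directions is unique up to a linear change of variables. The proof reduces the problem to Turán's theorem on graphs. For $C^r$ splines of degree $d$, the answer is $n(1+n/d)^{r+1}$ up to factors depending only on $r$. When $r=d-1$, we again find the exact number and all the optimal sets.

**Keywords:** Knot direction, universal approximation, multivariate spline, ReLU network, Turán's theorem.

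## 1 Introduction

Huang (2024) studies a two-layer ReLU network through the set $H$ of its knots, the hyperplanes on which its units switch. He introduces the space $\mathfrak K_n(H)$ of all continuous functions on $U=[0,1]^n$ that are affine on each region of $H$. He then proceeds in two steps: approximate the target by an element of $\mathfrak K_n(H)$, and realize that element by the network. His lemma 6 asserts that the first step succeeds whenever the regions are small. His theorem 10 applies this to the cubical grid, whose knots have only $n$ directions.

Small regions are in fact not enough. On the grid, continuity prevents $\partial f/\partial x_i$ from changing across a knot $x_j=c$ with $j\ne i$. Every element of $\mathfrak K_n(H)$ is therefore a sum $g_1(x_1)+\dots+g_n(x_n)$, and all such sums are orthogonal in $L^2(U)$ to $(x_1-\frac12)(x_2-\frac12)$. So those two statements fail as written, and they leave a natural question.

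> How many knot directions make the first step possible, and which ones? How many can be saved by raising the degree of the pieces?

Let $N(n,d,r)$ be the least number of directions for which the $C^r$ splines of total degree at most $d$ are dense in $C(U)$. Our main result is

$$N(n,d,0)=\sum_{j=1}^n\left\lceil \frac jd\right\rceil\qquad\text{for all } n,d\ge1. \tag{1.1}$$

There is essentially one optimal choice: divide the variables into $d$ groups of nearly equal size, and use all the $x_i$ together with the differences $x_i-x_j$ inside each group. We also determine $N(n,d,r)$ for every $r<d$, up to factors independent of $n$ and $d$.

### 1.1 Related Work

For the two-layer network itself, no finite set of directions suffices when $n\ge2$. Sums of ridge functions are dense exactly when no nonzero homogeneous polynomial vanishes on their directions (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). The spline space on the same knots can be much larger.

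The closest results on splines are planar. De Boor and DeVore (1983) found the degrees and smoothness orders that permit approximation on the two- and three-direction meshes. Chui and Wang (1983) determined closures of spline spaces on simple cross-cut partitions. De Boor and DeVore (1985) related the density of scaled translation-invariant spaces to locally supported partitions of unity, and our preparatory theorem 1 is in that spirit. Checa et al. (2026) study the dimension of spline spaces on arrangements in $\mathbb R^3$. We know of no earlier determination of $N(n,d,r)$ in general dimension.

Upper bounds come from box splines (de Boor, Höllig and Riemenschneider, 1993). The knot directions of a box spline correspond to the circuits of the matroid dual to its list of vectors. For continuous box splines, our question thus amounts to minimizing the number of circuits of a loopless matroid, which was done by Dósa, Szalkai and Laflamme (2004). The $C^1$ case leads to a harder problem that they posed; see Alahmadi et al. (2015). A general spline has no such list of vectors, so those results give no lower bound for it.

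Several of our tools are borrowed. Iterated jumps along flags appear in Varchenko and Gelfand (1987), and Koutschan, Ponomarchuk and Schicho (2024) use them for piecewise linear functions. The permutation argument of lemma 3 is standard in the theory of buildings (Abramenko and Brown, 2008). The inequality of lemma 6 is modeled on Spencer's (1972) bound for independent sets in hypergraphs.

### 1.2 Road Map of the Paper

**Section 2** shows that density is equivalent to the existence of one nonzero iterated jump (theorem 1). **Section 3** builds a graph from such a jump, proves equation 1.1 (theorem 2) and classifies the optimal sets (theorem 3). **Section 4** treats maximal smoothness (theorem 4) and arbitrary smoothness (theorem 5). **Section 5** highlights the consequences for networks, and **section 6** closes with two open problems.

## 2 Criterion for Universal Approximation

This section converts density into a condition at a single point. We allow the smoothness to vary with the direction, because section 4 will need this.

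### 2.1 Splines with Prescribed Directions

Let $V=\mathbb R^n$ and let $V^*$ be its space of linear forms. A *direction set* is a finite set $D\subset V^*$ of nonzero, pairwise nonproportional forms, considered up to rescaling of its members. A *knot* of direction $w$ is a hyperplane $\{w=c\}$.

**Definition 1** (Spline space). Let $d\ge0$ and let $\mathbf s=(s_w)_{w\in D}$ be nonnegative integers. The space $\mathfrak K(D,\mathbf s,d)$ consists of the functions $f$, defined almost everywhere on $V$, for which there is a finite set $H$ of knots with directions in $D$ such that:

- on each region of $H$, $f$ is a polynomial of degree at most $d$, called a *piece*;
- the pieces on two regions adjacent across $\{w=c\}$ differ by a multiple of $(w-c)^{s_w}$.

Adding knots preserves both conditions, so this is a translation-invariant vector space. When every $s_w$ equals $r+1\ge1$, its elements are the usual $C^r$ splines, and we write $\mathfrak K(D,r+1,d)$. The restriction of $\mathfrak K(D,1,1)$ to $U$ is the union of Huang's spaces $\mathfrak K_n(H)$ over all $H$ with directions in $D$.

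The *localization* of $f$ at $x$ is the spline that agrees with $f$ near $x$ and has only the knots through $x$. It belongs to the same space as $f$.

**Definition 2** (Universal direction set). For $0\le r<d$, the set $D$ is *$(d,r)$-universal* if the restrictions to $U$ of the elements of $\mathfrak K(D,r+1,d)$ are dense in $C(U)$. The least size of such a set is $N(n,d,r)$.

### 2.2 Jumps along Flags

**Definition 3** (Jump). For a point $x$ and an ordered basis $u=(u_1,\dots,u_n)$ of $V$, let $f_x[u_1,\dots,u_n]$ be the piece of $f$ on the region containing
$$x+\varepsilon u_n+\varepsilon^2u_{n-1}+\dots+\varepsilon^nu_1$$
for all small $\varepsilon>0$. The *jump* of $f$ at $x$ along $u$ is the polynomial

$$J_xf(u)=\sum_{\tau\in\{\pm1\}^n}\tau_1\cdots\tau_n\,f_x[\tau_1u_1,\dots,\tau_nu_n]. \tag{2.1}$$

In dimension zero, $f$ is a number and is its own jump. Jumps are linear in $f$, and the jumps at $x$ are unchanged by localization at $x$.

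The *flag* of $u$ is the chain $0=F_0\subset F_1\subset\dots\subset F_n=V^*$, where
$$F_i=\{w\in V^*:w(u_{i+1})=\dots=w(u_n)=0\}.$$
Suppose that a knot through $x$ has direction $w\in F_i\setminus F_{i-1}$. The side of this knot used by a term of equation 2.1 is given by the sign of $\tau_iw(u_i)$. Consequently $J_xf(u)$ depends, up to sign, only on the flag $F$, and we also write $J_xf(F)$.

**Lemma 1.** *Let $f\in\mathfrak K(D,\mathbf s,d)$.*

*(a) If $J_xf(F)\ne0$, then each $F_i\setminus F_{i-1}$ contains the direction of a knot through $x$.*

*(b) If $F_1=\mathbb Rw$ with $w\in D$, then $w^{s_w}$ divides $J_0f(F)$.*

*(c) Fix $1\le i<n$ and all the $F_j$ with $j\ne i$. With suitable signs,*
$$\sum_{F_i}\pm J_0f(F)=0, \tag{2.2}$$
*where $F_i$ runs over the subspaces strictly between $F_{i-1}$ and $F_{i+1}$.*

*Proof.* (a) If $F_i\setminus F_{i-1}$ contains no such direction, the pieces in equation 2.1 do not depend on $\tau_i$, and the terms cancel in pairs.

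(b) Changing $\tau_1$ can change the side of only one knot, namely $\{w=0\}$. The two regions are therefore equal or adjacent across that knot.

(c) Only finitely many terms are nonzero, by (a). Take a basis $u$ for one of the flags and orient the plane $\Pi=\operatorname{span}(u_i,u_{i+1})$. The flags in question arise by replacing $u_i,u_{i+1}$ with $y',y$, where $(y,y')$ is a positive basis of $\Pi$. They correspond bijectively to the lines $\mathbb Ry$.

The forms of $D\cap(F_{i+1}\setminus F_{i-1})$ cut $\Pi$ into sectors. Fix the signs $\tau_j$ for $j\ne i,i+1$. Then $f_0[\dots,y',y,\dots]$ depends only on the sector containing $y+\varepsilon y'$; call it $h(y+\varepsilon y')$. Summing over $\tau_i,\tau_{i+1}$ gives
$$\big[h(y+\varepsilon y')-h(y-\varepsilon y')\big]+\big[h(-y-\varepsilon y')-h(-y+\varepsilon y')\big].$$
These are the counterclockwise increments of $h$ across the two rays of $\mathbb Ry$. The increments over a full turn add up to zero. Summing over the other signs proves equation 2.2. ∎

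### 2.3 Density and Compact Support

**Lemma 2.** *There is a product $L$ of derivatives along nonzero vectors, depending only on $D$ and $d$, such that $Lf=0$ as a distribution whenever all the jumps of $f\in\mathfrak K(D,\mathbf s,d)$ vanish.*

*Proof.* It suffices to treat $\mathbf s=0$. We use induction on $n$, with $L$ the identity for $n=0$.

Choose $v\ne0$ with $w(v)\ne0$ for all $w\in D$. For a knot $Y$ of $f$, let $g_{Y,k}$ be the difference on $Y$ between the one-sided limits of $\partial_v^kf$ from the sides $+v$ and $-v$. Differentiating $d+1$ times gives

$$\partial_v^{d+1}f=\sum_Y\sum_{k=0}^d\partial_v^{d-k}(g_{Y,k}\,\delta_Y), \tag{2.3}$$

where $\delta_Y$ is a suitably normalized Lebesgue measure on $Y$.

Let $Y$ have direction $w$. Then $g_{Y,k}$ is piecewise polynomial of degree at most $d$ on $Y$, and its directions are restrictions to $\ker w$ of members of $D$. Its jump at $x\in Y$ along a basis $(u_2,\dots,u_n)$ of $\ker w$ is the restriction to $Y$ of $\partial_v^k\big(J_xf(v,u_2,\dots,u_n)\big)$, which is zero.

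By induction, one product $L_w$ of derivatives along $\ker w$ annihilates $g_{Y,k}\delta_Y$ for every $Y$ of direction $w$ and every $k$. Take $L=\partial_v^{d+1}\prod_{w\in D}L_w$. ∎

**Theorem 1** (Criterion for universality). *The following are equivalent:*

*(i) some element of $\mathfrak K(D,\mathbf s,d)$ has a nonzero jump;*

*(ii) some nonzero element of $\mathfrak K(D,\mathbf s,d)$ has compact support.*

*If all $s_w=r+1\ge1$, they are also equivalent to density in $C(U)$, and to density in $L^2(U)$.*

*Proof.* By the Fourier transform, $L$ annihilates no nonzero compactly supported function. So (ii) implies (i) by lemma 2.

Assume (i). After translating and localizing, we have $J_0f(u)\ne0$, and all the knots of $f$ pass through $0$. By lemma 1(a), $D$ spans $V^*$. Consider the lines that are common kernels of $n-1$ independent members of $D$. Choose vectors $v_1,\dots,v_m$, one spanning each line, all in one open half-space. Put
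$$\phi=\prod_{j=1}^m\Delta_{v_j}^{d+1}f,\qquad \Delta_vf=f(\cdot+v)-f,\qquad Z=\sum_{j=1}^m[0,(d+1)v_j].$$

If $w\in D$ vanishes somewhere on $x+Z$, then $|w(x)|$ is bounded by a constant. For large $|x|$ such forms cannot span $V^*$, so they all vanish on one $v_j$. Thus every knot meeting $x+Z$ is parallel to $v_j$. The factor $\Delta_{v_j}^{d+1}$ then gives $\phi(x)=0$ for almost every large $x$.

By the choice of a half-space, $\phi$ is $\pm f$ plus a combination of translates $f(\cdot+a)$ with $a\ne0$. The knots of such a translate through $0$ have directions vanishing on $a$, so its jumps at $0$ are zero by lemma 1(a). Hence $J_0\phi(u)=\pm J_0f(u)\ne0$. This proves (ii).

Now let all $s_w=r+1$, and take $\phi$ as in (ii). If a signed measure $\mu$ on $U$ annihilates every translate of $\phi$, then $\hat\mu(\xi)\hat\phi(-\xi)=0$. Both Fourier transforms are entire, so $\mu=0$. The Hahn–Banach theorem gives density in $C(U)$, and hence in $L^2(U)$.

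If (i) fails, take a nonzero smooth $\psi$ supported in the interior of $U$. By lemma 2, the nonzero function $L\psi$ is orthogonal to every spline. Both kinds of density then fail. ∎

We call $(D,\mathbf s,d)$ *admissible* when (i) and (ii) hold.

## 3 Continuous Splines

This section proves the main result. Let $D$ be $(d,0)$-universal. By theorem 1 we can fix $f\in\mathfrak K(D,1,d)$ with a nonzero jump at $0$. Equation 2.2 will force many other jumps to be nonzero.

### 3.1 Active Subspaces

**Definition 4** (Active subspace). A flag is *active* if the jump of $f$ at $0$ along it is nonzero. A subspace of $V^*$ is *active* if it belongs to an active flag. Let $A$ be the set of $w\in D$ for which $\mathbb Rw$ is active.

**Definition 5** (Level). Fix an active flag $F$, called the *reference flag*. The *level* of a nonzero form $w$ is the least $j$ with $w\in F_j$. For a subspace $G$, let $\ell(G)$ be the set of levels of its nonzero elements. Then $|\ell(G)|=\dim G$.

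**Lemma 3.** *(a) Every active subspace $G$ is spanned by $A\cap G$.*

*(b) Every $I\subseteq\{1,\dots,n\}$ equals $\ell(G)$ for some active subspace $G$.*

*Proof.* By equation 2.2, any member $G_i$ of an active flag, with $1\le i<n$, can be replaced by some $G_i'\ne G_i$ so that the flag stays active.

(a) An active line is spanned by a member of $A$, by lemma 1(a). The claim follows by induction from $G_{i+1}=G_i+G_i'$.

(b) A flag $(G_i)$ determines a permutation $\pi$ by $\ell(G_i)=\{\pi_1,\dots,\pi_i\}$. Suppose that the flag is active and $\pi_i<\pi_{i+1}$. Choose $a\in G_i$ of level $\pi_i$ and $b\in G_{i+1}$ of level $\pi_{i+1}$. The replacement has the form
$$G_i'=G_{i-1}+\mathbb R(b+ta),$$
and $b+ta$ has level $\pi_{i+1}$. So the replacement interchanges $\pi_i$ and $\pi_{i+1}$.

The reference flag has the identity permutation, and every permutation is reached from the identity by interchanging adjacent increasing pairs. Take one that begins with the elements of $I$. ∎

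We call three linearly dependent members of $D$ a *triangle*. All three coefficients of their relation are nonzero, so the highest level in a triangle occurs at least twice.

**Lemma 4.** *If $G$ is active and $\dim G=d+1$, then $|A\cap G|\ge d+2$. If equality holds, then $A\cap G$ contains a triangle.*

*Proof.* Put $B=A\cap G$. Fix an active flag through $G$, and consider the flags that agree with it from $G$ upward. An ordered basis $(w_1,\dots,w_{d+1})$ of $G$ taken from $B$ defines such a flag by $G_i=\operatorname{span}(w_1,\dots,w_i)$. By lemma 3(a), every active flag of this kind arises in this way.

For the same reason, equation 2.2 at a position $i\le d$ involves only the subspaces
$$G_{i-1}+\mathbb Rw,\qquad w\in B\cap(G_{i+1}\setminus G_{i-1}).$$
If there are just two of them, interchanging $w_i$ and $w_{i+1}$ changes the jump at most by a sign. We then call the interchange *free*.

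Suppose that $|B|=d+1$. All interchanges are free, so by lemma 1(b) a nonzero jump is divisible by every member of $B$, and hence by their product. This is impossible in degree at most $d$.

Suppose that $|B|=d+2$. The members of $B$ satisfy one linear relation up to scale. Let $C$ be its support, so $|C|\ge3$. An ordered basis omits one element $a\in C$. Let $b$ be the last member of $C$ in the ordering.

A third subspace at position $i$ can only be $G_{i-1}+\mathbb Ra$. It occurs only if the last two nonzero coefficients of $a$ in the basis are those of $w_i$ and $w_{i+1}$. So every interchange with $w_{i+1}\ne b$ is free. We can therefore move $b$ to the end and then permute the other $d$ entries at will. By lemma 1(b) and the degree bound, the jump is

$$\text{a constant times }\prod_{w\in B\setminus\{a,b\}}w. \tag{3.1}$$

These moves also give an active ordering that ends in $(c,b)$, with $c\in C\setminus\{a,b\}$. Let $Q$ be the product of its first $d-1$ entries. Equation 2.2 at position $d$ involves the three orderings ending in $(c,b)$, $(b,c)$ and $(a,b)$. By equation 3.1 it reads
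$$Q\,(\lambda_1c+\lambda_2b+\lambda_3a)=0,\qquad\lambda_1\ne0.$$
Thus $a,b,c$ form a triangle. ∎

### 3.2 Number of Directions Required

Write $n=n_1+\dots+n_d$ with nonnegative integers that differ by at most one. Partition $\{1,\dots,n\}$ into sets $I_\nu$ of sizes $n_\nu$, and let

$$D_{n,d}=\{x_1,\dots,x_n\}\cup\{x_i-x_j: i<j\text{ lie in the same }I_\nu\}. \tag{3.2}$$

We use Turán's (1941) theorem in its complementary form. A graph on $n$ vertices with no independent set of size $d+1$ has at least $\sum_\nu\binom{n_\nu}2$ edges. Equality holds only for the disjoint union of cliques of sizes $n_1,\dots,n_d$.

**Theorem 2** (Number of directions). *For all $n,d\ge1$, the set $D_{n,d}$ is $(d,0)$-universal, and*
$$N(n,d,0)=n+\sum_{\nu=1}^d\binom{n_\nu}2=\sum_{j=1}^n\left\lceil\frac jd\right\rceil.$$

*Proof.* Let $\sigma(t)=\max\{0,t\}$. Let $M_\nu(x)$ and $m_\nu(x)$ be the maximum and minimum of $0$ and the $x_i$ with $i\in I_\nu$. The product of hat functions
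$$\prod_{\nu=1}^d\sigma\big(1-M_\nu(x)+m_\nu(x)\big)$$
is a nonzero compactly supported element of $\mathfrak K(D_{n,d},1,d)$. By theorem 1, $D_{n,d}$ is universal, which gives the upper bound.

For the lower bound, let $X_j$ be the set of members of $A$ of level $j$, and put $S_j=\operatorname{span}X_j$. Lemma 3(a), applied to $F_j$, shows that $X_j\ne\emptyset$. Define a graph $\Gamma$ on $\{1,\dots,n\}$ by joining $i<j$ when $i\in\ell(S_j)$. Then

$$|D|\ge|A|=\sum_j|X_j|\ge\sum_j\dim S_j=n+|E(\Gamma)|. \tag{3.3}$$

Let $|I|=d+1$, and use lemma 3(b) to choose an active $G$ with $\ell(G)=I$. The set $A\cap G$ is the union of the sets $X_j\cap G$ with $j\in I$, and

$$\ell\big(\operatorname{span}(X_j\cap G)\big)\subseteq I\cap\ell(S_j). \tag{3.4}$$

If $I$ were independent in $\Gamma$, the right side would be $\{j\}$. Each $X_j\cap G$ would then have at most one element, giving $|A\cap G|\le d+1$. This contradicts lemma 4.

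So $\Gamma$ has no independent set of size $d+1$. Turán's theorem and equation 3.3 complete the proof. ∎

**Example.** For $n=10$, degrees $1,2,3,5,10$ require $55,30,22,15,10$ directions, respectively.

### 3.3 Optimal Direction Sets

**Theorem 3** (Uniqueness). *Every $(d,0)$-universal set of size $N(n,d,0)$ becomes $D_{n,d}$ after an invertible linear change of variables.*

*Proof.* Equality holds in equation 3.3 and in Turán's theorem, for every active reference flag. Thus $A=D$, each $X_j$ is linearly independent, and $\Gamma$ is a disjoint union of cliques $I_\nu$ of sizes $n_\nu$.

**Step 1.** *If $i<j$ lie in one clique, some triangle has one member in $X_i$ and two in $X_j$.*

In this case $n>d$, so all $d$ cliques are nonempty. Let $I$ consist of $i$, $j$ and one vertex of each other clique. Choose an active $G$ with $\ell(G)=I$. By equation 3.4 and the linear independence of $X_j$, we have $|X_j\cap G|\le2$, while $|X_k\cap G|\le1$ for the other $k\in I$.

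Lemma 4 now gives a triangle in $G$. Its repeated level must be $j$. Its third member lies in the span of the two elements of $X_j\cap G$, so it has level $i$ by equation 3.4.

**Step 2.** *The directions split according to the cliques.*

We show by induction on $j$ that $S_i\subseteq S_j$ whenever $i<j$ lie in one clique. It suffices to take $i$ to be the predecessor of $j$ in the clique. For each $k\le i$ in the clique, step 1 puts a member of $X_k$ in $S_j$. These forms lie in $S_i$ by induction. They have distinct levels and their number is $\dim S_i$, so they span $S_i$.

For each nonempty clique put $W_\nu=S_{\max I_\nu}$. Since $\ell(W_\nu)=I_\nu$, we obtain

$$V^*=\bigoplus_\nu W_\nu,\qquad D\subseteq\bigcup_\nu W_\nu. \tag{3.5}$$

In any decomposition with these two properties, each triangle lies in one summand. Let $w_\nu$ be the only member of $X_{\min I_\nu}$. By step 1, $w_\nu$ and the triangles through it contain forms of all the levels in $I_\nu$, so they span $W_\nu$. Hence $W_\nu$ lies in one summand of any decomposition satisfying equation 3.5. Applying this to two reference flags shows that the summands do not depend on the reference flag.

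Every $w\in D$ begins some active flag, and with that flag as reference it is one of the $w_\nu$. Therefore each $W_\nu$ is spanned by any one member of $D\cap W_\nu$ together with the triangles through that member.

**Step 3.** *Each summand has the required form.*

Return to the original reference flag. Put $j=\max I_\nu$ and $m=n_\nu$. The set $X_j=\{y_1,\dots,y_m\}$ is a basis of $W_\nu$. Rescale it so that every $y_p-y_q$ lies in $F_{j-1}$.

Any other $w\in D\cap W_\nu$ lies in $F_{j-1}$. By step 2, some triangle through $w$ is not contained in $F_{j-1}$. Its other two members then have level $j$, so $w$ is proportional to some $y_p-y_q$.

Finally, $|D\cap W_\nu|=1+2+\dots+m$, so all these differences occur. Taking the $y_p$ of all the summands as coordinates gives equation 3.2. ∎

**Remark.** A large number of directions is not sufficient by itself. For $n\ge2$, lemmas 3 and 4 show that every $(1,0)$-universal set contains a triangle. So when $n\ge3$, finitely many directions in general position never make the linear splines dense.

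## 4 Smooth Splines

This section determines the cost of smoothness. We use the following standard fact (de Boor, Höllig and Riemenschneider, 1993, chapter I).

Let $v_1,\dots,v_{n+d}\in\mathbb R^n$ be in *general position*, meaning that any $n$ of them are independent. Their box spline is a nonzero, compactly supported $C^{d-1}$ spline of degree $d$. Its knots are parallel to the $\binom{n+d}{n-1}=\binom{n+d}{d+1}$ hyperplanes spanned by $n-1$ of the vectors.

We call the directions of these hyperplanes a *Chung–Yao set*, since projectively they form the interpolation lattice of Chung and Yao (1977).

### 4.1 Maximal Smoothness

The lower bound below is the dimension count familiar from ridge functions. The main content is the case of equality.

**Theorem 4** (Maximal smoothness). *We have $N(n,d,d-1)=\binom{n+d}{d+1}$. The $(d,d-1)$-universal sets of this size are exactly the Chung–Yao sets.*

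*Proof.* Chung–Yao sets are universal by theorem 1. The case $n=1$ is trivial, so let $n\ge2$ and let $D$ be universal.

Take a nonzero compactly supported spline. The convex hull of its support is a polytope. Move a vertex of this polytope to $0$ and localize there. We obtain a spline $g\ne0$ supported in a closed convex cone $K$ containing no line. Some piece of $g$ is zero, and adjacent pieces differ by constant multiples of powers $w^d$. So all the pieces are homogeneous of degree $d$.

For $\xi\in V^*$ positive on $K\setminus\{0\}$, consider the Laplace transform
$$\tilde g(\xi)=\int g(x)e^{-\xi(x)}dx.$$
Dividing the support into simplicial cones shows that $\tilde g$ is a nonzero rational function, homogeneous of degree $-n-d$. Write $\tilde g=P/Q$ in lowest terms. The denominator $Q$ is a product of real linear functions $\xi\mapsto\xi(v)$.

The derivatives of $g$ of order $d$ are piecewise constant. Where adjacent pieces differ by $cw^d$, the derivative along vectors $a_1,\dots,a_d$ changes by $d!\,c\prod_iw(a_i)$. Differentiating once more shows that, for every homogeneous polynomial $p$ of degree $d+1$ on $V^*$,

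$$p(\partial)g=\sum_{w\in D}p(w)\mu_w,\qquad\text{and hence}\qquad p\,\tilde g=\sum_{w\in D}p(w)\tilde\mu_w. \tag{4.1}$$

Here $\mu_w$ is a measure independent of $p$ and supported in $K\cap\ker w$. Its density on $\ker w$ is constant on each of finitely many polyhedral cones. By equation 4.1, no nonzero $p$ vanishes on $D$. Thus $|D|\ge\binom{n+d}{d+1}$.

Suppose that equality holds. For each $w\in D$ there is then a homogeneous $p_w$ of degree $d+1$ that equals $1$ at $w$ and vanishes on the rest of $D$. It satisfies $p_w\tilde g=\tilde\mu_w$.

The function $\tilde\mu_w$ is nonzero, rational and homogeneous of degree $1-n$, and it depends only on $\xi$ modulo $w$. Write it in lowest terms as $P_w/Q_w$, with $P_w,Q_w$ homogeneous polynomials on $V^*/\mathbb Rw$. Every irreducible factor of $P_w$ or $Q_w$ vanishes at $w$, whereas no factor of $p_w$ does. So both sides of
$$\frac PQ=\frac{P_w}{p_wQ_w}$$
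are in lowest terms.

It follows that $P$ is proportional to every $P_w$, and is thus invariant under translation along every $w\in D$. Since $D$ spans $V^*$, $P$ is constant. Therefore $Q=\prod_{i=1}^{n+d}\xi(v_i)$ for some nonzero vectors $v_i$. Up to a constant, $Q_w$ is the product of the factors with $w(v_i)=0$, and by its degree there are exactly $n-1$ of them.

These $n-1$ vectors span $\ker w$. Otherwise some $\eta\in V^*$ would vanish on them but not on $\ker w$. The derivative of $\tilde\mu_w$ along $\eta$ would be zero, giving $\eta\mu_w=0$. As $\mu_w$ has a density on $\ker w$, this would force $\mu_w=0$, a contradiction.

Thus $w\mapsto\{i:w(v_i)=0\}$ is an injection of $D$ into the $(n-1)$-subsets of $\{1,\dots,n+d\}$. By counting, it is a bijection. So any $n-1$ of the $v_i$ span a hyperplane containing none of the others, and $D$ is their Chung–Yao set. ∎

### 4.2 Arbitrary Smoothness

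For general $r$ we use two reductions. The first removes a variable and some directions. The second lowers the degree, and lowers the smoothness in those same directions.

**Lemma 5.** *Let $(D,\mathbf s,d)$ be admissible in dimension $n\ge1$. There is a vector $v\ne0$ such that $X=\{w\in D:w(v)\ne0\}$ has the following properties.*

*(a) The triple $(D\setminus X,\mathbf s,d)$ is admissible on $V/\mathbb Rv$.*

*(b) If $s_w\ge1$ for all $w\in X$, then $d\ge1$ and $(D,\mathbf s-\mathbf 1_X,d-1)$ is admissible on $V$.*

*Proof.* (a) Take $f$ with all knots through $0$ and $J_0f(u)\ne0$. After changing the sign of $u_n$ if necessary, the terms of equation 2.1 with $\tau_n=1$ add up to a nonzero polynomial $P$. Put $v=u_n$ and $V'=\operatorname{span}(u_1,\dots,u_{n-1})$. Choose $t>0$ such that $P$ is not identically zero on $tv+V'$.

The localization $g$ of $f$ at $tv$ has directions in $D\setminus X$. The spline $y\mapsto g(tv+y)$ on $V'\cong V/\mathbb Rv$ keeps the smoothness in those directions. Its jump at $0$ along $(u_1,\dots,u_{n-1})$ is $P(tv+y)\ne0$.

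(b) Take a nonzero compactly supported $\phi\in\mathfrak K(D,\mathbf s,d)$. By assumption, it is continuous along almost every line parallel to $v$. Its piecewise derivative $\partial_v\phi$ is therefore nonzero, and in particular $d\ge1$.

Applying $\partial_v$ lowers the order of divisibility by $w-c$ by at most one for $w\in X$, and does not lower it for $w\notin X$. So $\partial_v\phi$ is a compactly supported element of $\mathfrak K(D,\mathbf s-\mathbf 1_X,d-1)$. ∎

**Lemma 6.** *If $(D,\mathbf s,d)$ is admissible in dimension $n$, then*
$$\sum_{w\in D}t^{s_w+1}\ge(n+d)t-d\qquad\text{for all }0<t\le1. \tag{4.2}$$

*Proof.* We use induction on $n+d$. For $n=0$ the right side is nonpositive. For $n\ge1$, take $X$ from lemma 5. Let $\Phi$ be the left side of equation 4.2 and let $\Phi_X$ be the part contributed by $X$.

If $\Phi_X\ge t$, then lemma 5(a) and induction give
$$\Phi\ge t+(n-1+d)t-d=(n+d)t-d.$$

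If $\Phi_X<t$, then no $w\in X$ has $s_w=0$. Lemma 5(b) and induction give
$$\Phi+(t^{-1}-1)\Phi_X\ge(n+d-1)t-(d-1).$$
Since $(t^{-1}-1)\Phi_X\le1-t$, equation 4.2 follows again. ∎

**Theorem 5** (Arbitrary smoothness). *For all $n\ge1$ and $0\le r<d$,*
$$\frac{n}{3(r+2)}\Big(1+\frac nd\Big)^{r+1}\le N(n,d,r)\le6^{r+1}\,n\Big(1+\frac nd\Big)^{r+1}.$$

*Proof.* Put $s=r+1$ and let $D$ be $(d,r)$-universal. If $d>sn$, then $(1+n/d)^s<3$, and the lower bound follows from $|D|\ge n$.

If $d\le sn$, take $t=\frac{(s+1)d}{s(n+d)}\le1$ in lemma 6. This gives
$$|D|\ge\frac{s^s}{(s+1)^{s+1}}\cdot\frac{(n+d)^{s+1}}{d^s}\ge\frac{n}{3(s+1)}\Big(1+\frac nd\Big)^s.$$

For the upper bound, put $q=\lfloor d/s\rfloor\ge d/(2s)$ and divide the variables into $q$ groups of nearly equal size. In each nonempty group take a box spline of degree $s$ with vectors in general position. Their product is a nonzero compactly supported $C^r$ spline of degree at most $qs\le d$.

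A group of size $m\ge1$ satisfies $m-1<n/q\le2sn/d$. It contributes
$$\binom{m+s}{s+1}\le m\binom{m+s-1}{s}\le m\Big(\frac{3(m+s-1)}s\Big)^s\le6^s\,m\Big(1+\frac nd\Big)^s$$
directions. Sum over the groups and apply theorem 1. ∎

## 5 Highlights for Networks

**I. The grid.** The $n$ coordinate directions make continuous splines dense exactly when $d\ge n$. In lower degree, no refinement of the grid helps.

**II. The smallest repair.** For linear pieces one must add at least $\binom n2$ directions to the grid, and the differences $x_i-x_j$ suffice. The knots $x_i\in\mathbb Z/M$ and $x_i-x_j\in\mathbb Z/M$ form Freudenthal's (1942) triangulation, on which nodal interpolation gives the approximation sought in Huang's lemma 6. By theorem 3, its directions are the only optimal ones up to a linear change of variables.

**III. Depth.** The facets of any polyhedral partition can be extended to knots. Hence a family of ReLU networks, of any depths and widths, cannot be universal if its outputs together bend in fewer than $n(n+1)/2$ directions.

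**IV. One hidden layer.** For $n\ge2$, a single unit has no nonzero jump by lemma 1(a), so neither has a sum of units. By theorem 1, the splines that make a finite direction set universal are therefore ones that a two-layer network cannot realize.

## 6 Discussion

We have determined the least number of knot directions, and all the optimal sets, for continuous splines and for maximally smooth splines. For $0<r<d-1$ we have determined it only up to factors depending on $r$. Two problems remain open.

**Problem 1.** For fixed $d$ and $r$, is the product construction of theorem 5 asymptotically optimal? That is, does
$$N(n,d,r)\sim\frac{n^{r+2}}{(r+2)!\,\lfloor d/(r+1)\rfloor^{r+1}}\qquad(n\to\infty)$$
hold? Theorems 2 and 4 confirm this for $r=0$ and $r=d-1$.

**Problem 2.** On Freudenthal's triangulation, $m$ knots approximate a smooth function with error $O(m^{-2})$. Does every $(1,0)$-universal direction set achieve this rate, including those that cannot be made rational by a linear change of variables?
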